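# Control Limits for All Monotone Waiting Rewards in Living-Donor Liver Transplantation: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

Alagoz et al. (2004) model the timing of a living-donor liver transplant as a finite, stationary Markov decision process. They give sufficient conditions for a control-limit policy to be optimal for every nonnegative, nonincreasing waiting reward. We replace these conditions with one that is necessary and sufficient. We assume that the posttransplant reward is nonnegative and nonincreasing, and that rewards are discounted or death is reachable from every state. The transition matrix is otherwise arbitrary. If the condition is violated by at most a factor $\rho$ between any two health states, an explicit control-limit policy earns at least $1/\rho$ of the optimum, and this fraction is best possible. For a fixed transition matrix, we also show that a control limit is optimal at every point of a polytope of rewards exactly when one is optimal at every point of its edges. This property can be decided in polynomial time for any rational polyhedron of rewards. The corresponding question for intervals of transition probabilities is coNP-hard.

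*Key words*: Markov decision processes; control-limit policy; optimal stopping; ladder epochs; liver transplantation

## 1. Introduction

A patient with liver disease and a willing donor can choose the date of her operation. Delay adds to her life before the transplant, but she may become sicker or die in the meantime. The simplest advice she can be given is a *control limit*: wait until the disease reaches a stated severity, and then operate.

Alagoz et al. (2004) formulate this decision as a Markov decision process (MDP). Their main result, their Theorem 3, guarantees an optimal control limit under three conditions. The transition matrix must have increasing failure rate (IFR), its tails over the living states must be ordered, and the relative decline in posttransplant reward between neighboring states must be at most the discounted rise in one-period mortality. None of these conditions involves the reward earned while waiting, so the conclusion holds for every monotone assignment of quality-of-life weights. This is useful because such weights are hard to measure. The conditions are restrictive, however. They failed in all 840 clinical instances that those authors tested, although a control limit was optimal in each.

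Our purpose is to determine exactly when the conclusion of that theorem holds. For nonnegative, nonincreasing rewards, we obtain an explicit list of inequalities that is necessary and sufficient, and a sharp bound on the loss when the inequalities hold only approximately. We then treat arbitrary convex sets of rewards for a fixed transition matrix. Throughout, the health states are finite and totally ordered, the data are stationary, and either rewards are discounted or death is reachable from every state.

Sufficient conditions for control limits go back at least to Derman (1963). The transplant model has been extended to cadaveric offers (Alagoz et al. 2007), ambiguous transition probabilities (Kaufman et al. 2017), and risk-sensitive patients (Batun et al. 2018); we do not treat these extensions. For general stopping problems, Oh and Özer (2016) derive threshold policies from the one-step benefit of waiting. In the present model, their approach requires this benefit to be monotone and the matrix to be IFR. Further sufficient conditions appear in *Optimization Letters* (2015) and Krishnamurthy (2023). Converse results are known for random walks (Hsiau et al. 2014) and diffusions (Arkin and Slastnikov 2013).

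Two lines of work are closest to ours. Christensen and Irle (2019, Theorem 5.1) and Christensen and Sohr (2020, Theorem 2.7 and Remark 2.4) look ahead to the next *ladder epoch*, the first time the process exceeds its current level. For a given reward, they show that monotonicity of a normalized ladder gain is sufficient for a threshold rule. We borrow this device. Niño-Mora (2006; see also the 2026 review), building on Gittins (1979), studies rewards that vary with a single price. Under a positivity condition, he characterizes indexability within a prescribed family of policies by monotonicity of an index. Along a single ray of rewards, our condition is essentially his criterion.

These results concern one reward or a one-parameter family. What we add is the exact answer for families of any dimension: the full cone of monotone waiting rewards, the cone of monotone one-step benefits, and general convex sets. We have not found these characterizations, the loss bound, or the complexity results in earlier work.

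Section 2 recalls the model, and §3 states the results. Section 4 compares the conditions on examples, and §5 concludes. All proofs are in the appendix.

## 2. Model Formulation

We use the model of Alagoz et al. (2004), with shorter names for the rewards.

- $h$: Health state. States $1,\dots,H$ are ordered from healthiest to sickest, and the absorbing state $H+1$ is death.
- $P=[P(i\mid h)]$: Transition matrix while the patient waits. Its block on the living states is $Q$.
- $g(h)=r(h,T)$: Total expected reward from transplanting in state $h$.
- $c(h)=r(h,W)$: Reward from waiting one period in state $h$.
- $\lambda\in[0,1]$: Discount factor.
- $f=g-\lambda Qg$: Posttransplant reward lost through one period of delay. The *one-step benefit* of waiting is $c-f$.

All rewards and values are zero at $H+1$, and statements about their monotonicity refer to the living states. We assume throughout that $\lambda<1$ or that death is reachable from every state. The optimal value $V$ satisfies

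$$V=\max\{g,\;c+\lambda QV\}. \tag{1}$$

The following standard facts hold for all real $c$ and $g$ (Puterman 1994, Chapter 6; Bertsekas and Tsitsiklis 1991). Equation (1) has a unique solution, and value iteration converges to it from any starting vector. Hence $u\ge\max\{g,c+\lambda Qu\}$ implies $u\ge V$. A stationary policy is *optimal*, meaning optimal from every initial state, if and only if it attains the maximum in (1) in every state.

The policy with *control limit* $j\in\{1,\dots,H+1\}$ waits in states $h<j$ and transplants in living states $h\ge j$. The limit $H+1$ means never transplanting. We write $V_j$ for the value of this policy, and we set $\min\emptyset=H+1$.

## 3. Structural Properties

Two assumptions are used in the results that name them.

**Assumption 1 (As1).** *The function $g$ is nonnegative and nonincreasing.*

**Assumption 2 (As2).** *The function $c$ is nonnegative and nonincreasing.*

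These are the assumptions of Alagoz et al. (2004), with the zero reward at death taken into account. Recall that $P$ is IFR if $\sum_{i=k}^{H+1}P(i\mid h)$ is nondecreasing in $h$ for each $k$. Their main theorem gives an optimal control limit under As1 and As2 when $P$ is IFR and, for $h=1,\dots,H-1$,

$$\sum_{i=k}^{H}P(i\mid h)\le\sum_{i=k}^{H}P(i\mid h+1),\qquad k=h+1,\dots,H, \tag{2}$$

$$g(h)-g(h+1)\le\lambda g(h)\,[P(H+1\mid h+1)-P(H+1\mid h)]. \tag{3}$$

Our condition concerns a patient in state $h$ who waits until she first becomes sicker than $h$. Let $X_t$ be the chain with matrix $P$, let $E_h$ denote expectation given $X_0=h$, and let $\sigma_j=\inf\{t\ge0:X_t\ge j\}$. A terminal reward at an infinite time is zero.

**Definition 1.** For $h,k=1,\dots,H$, let

$$N(h,k)=E_h\sum_{t<\sigma_{h+1}}\lambda^t\,\mathbf 1\{X_t\le k\},\qquad D(h)=g(h)-E_h\big[\lambda^{\sigma_{h+1}}g(X_{\sigma_{h+1}})\big].$$

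Thus $N(h,k)$ is the discounted time spent in state $k$ or better during the wait, and $D(h)$ is the posttransplant reward that the wait gives up. As1 implies $D\ge0$. The reward collected during the wait and the net gain from it are

$$C(h)=\sum_{k=1}^{H}N(h,k)\,[c(k)-c(k+1)],\qquad \Delta(h)=C(h)-D(h)=V_{h+1}(h)-g(h). \tag{4}$$

Let $j^*=\min\{h:\Delta(h)<0\}$. Our main result is the following.

**Theorem 1.** *Fix $P$, $\lambda$, and a function $g$ satisfying As1. The following are equivalent.*

*(a) For every $c$ satisfying As2, there is an optimal control-limit policy.*

*(b) For every $c$ of the form $c(h)=t\,\mathbf 1\{h\le k\}$, with $t\ge0$ and $1\le k\le H$, there is an optimal control-limit policy.*

*(c) For $h=1,\dots,H-1$ and $k=1,\dots,H$,*

$$N(h+1,k)\,D(h)\le N(h,k)\,D(h+1). \tag{5}$$

*When these statements hold, $j^*$ is an optimal control limit for every $c$ satisfying As2.*

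When $D>0$, condition (5) says that $N(h,k)/D(h)$ is nonincreasing in $h$. A sicker patient obtains no more time in good health per unit of posttransplant reward given up, wherever the boundary of good health is drawn.

Because (5) is necessary, it follows from every condition on $(P,\lambda,g)$ that guarantees a control limit under As1 and As2. In particular, it follows from IFR, (2), and (3). Section 4 shows that it is strictly weaker, even for IFR matrices.

Estimated data may violate (5). The next theorem bounds the resulting loss, independently of the number of states and the discount factor.

**Theorem 2.** *Suppose that As1 and As2 hold and that, for some $\rho\ge1$,*

$$N(h',k)\,D(h)\le\rho\,N(h,k)\,D(h')\qquad\text{for }1\le h<h'\le H\text{ and all }k. \tag{6}$$

*Then $V_{j^*}(h)\ge V(h)/\rho$ for every $h$. No larger fraction can be guaranteed, even for the best control limit, two living states, an IFR matrix, and constant $c$.*

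We next identify the property of $P$ that the IFR assumption supplies. The ratio $N(h,k)/N(h,H)$ is the share of the wait from $h$ that is spent in state $k$ or better.

**Definition 2.** For a given $\lambda$, the matrix $P$ is *ladder-IFR* if $N(h,k)/N(h,H)$ is nonincreasing in $h$ for each $k$.

**Theorem 3.** *(a) The matrix $P$ is ladder-IFR if and only if there is an optimal control-limit policy for every real pair $(c,g)$ whose one-step benefit is nonincreasing.*

*(b) Every IFR matrix is ladder-IFR. So is every matrix under which health improves by at most one state per period, that is, $P(i\mid h)=0$ for $i<h-1$.*

Part (a) gives the largest class of matrices for which the one-step criterion is valid in this model. Within that class, (5) reduces to $H-1$ comparisons of

$$\nu(h)=D(h)/N(h,H),$$

the posttransplant reward given up per discounted period of waiting.

**Corollary 4.** *Suppose that As1 holds and $P$ is ladder-IFR. The following are equivalent: there is an optimal control limit for every $c$ satisfying As2; there is one for every constant $c\ge0$; and $\nu$ is nondecreasing. Moreover, (6) holds whenever $\nu(h)\le\rho\,\nu(h')$ for all $h<h'$.*

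A decision maker may have other information about the rewards, such as bounds on the quality weights or confidence intervals for $g$. We therefore let $x=(c,g)$ range over any convex set, and write $\Delta_x$ for the gain in (4). No monotonicity or sign assumption is needed.

**Theorem 5.** *Fix $P$ and $\lambda$, and let $K\subseteq\mathbb R^{2H}$ be nonempty and convex.*

*(a) Every $x\in K$ has an optimal control limit if and only if there is a single $j_0\in\{1,\dots,H+1\}$ such that $\min\{h\ge j_0:\Delta_x(h)<0\}$ is an optimal control limit for every $x\in K$.*

*(b) If $P$ and $\lambda$ are rational and $K$ is given by rational linear inequalities, this property can be decided in polynomial time, using $O(H^3)$ linear programs.*

*(c) If $K$ is a polytope, the property holds on $K$ if and only if it holds on the union of the vertices and edges of $K$.*

Vertices alone do not suffice, as §4 shows. Part (c) has the same form as the edge theorem of Bartlett et al. (1988) for roots of polynomials.

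Unless P = NP, there is no analogue of part (b) for uncertain transition probabilities.

**Theorem 6.** *Given $\lambda=1$, rational rewards satisfying As1 and As2, and a rational interval for each entry of $P$, it is coNP-hard to decide whether every transition matrix within the intervals has an optimal control-limit policy. This holds even if every such matrix leads to death within four periods.*

## 4. Computational Results

### 4.1. Evaluating the Condition

Let $Q_h$ be the leading $h\times h$ block of $Q$, and let $n_h$ be the last row of $(I-\lambda Q_h)^{-1}$. Then $n_h(i)$ is the expected discounted number of visits to $i$ during the wait from $h$, so

$$N(h,k)=\sum_{i\le\min\{h,k\}}n_h(i),\qquad D(h)=\sum_{i\le h}n_h(i)f(i).$$

One triangular factorization of $I-\lambda Q$ yields all the rows $n_h$. Conditions (5) and (6) can therefore be checked in $O(H^3)$ arithmetic operations.

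### 4.2. Numerical Examples

The examples are constructed and use no clinical data. Both have $H=3$ and $\lambda=1$. First, let

$$Q=\begin{pmatrix}0.6&0.4&0\\0.4&0.2&0.3\\0&0.4&0.4\end{pmatrix},\qquad g=(210,200,z),\quad 0\le z\le200.$$

The matrix $P$ is IFR and satisfies (2). Here $n_1=(5/2)$, $n_2=(5/2,5/2)$, and $n_3=(10/3,10/3,10/3)$, and

$$f=(4,\;76-0.3z,\;0.6z-80),\qquad \nu=(4,\;40-0.15z,\;0.1z).$$

**Table 1. Values of $z$ for Which a Control Limit Is Guaranteed for Every $c$ Satisfying As2**

| Criterion | Range of $z$ |
|---|---|
| Alagoz et al. (2004) | $[180,\,200]$ |
| IFR and nonincreasing one-step benefit | $[520/3,\,200]$ |
| Theorem 1 (exact) | $[160,\,200]$ |

The value $z=170$ lies only in the last range. With $c\equiv23$, its one-step benefit is $(19,-2,1)$, which changes sign twice.

The value $z=150$ lies outside all three ranges. With $c\equiv13$, we have $V=(232.5,200,155)$, and the only optimal stationary policy transplants in state 2 alone. Theorem 2 applies with $\rho=7/6$, and the limit $j^*=2$ earns $(232.5,200,150)$. Limit 1 is optimal for $c\equiv0$ and limit 4 is optimal for $c\equiv31$. Thus control limits can be optimal at both ends of a segment and fail between them.

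Shorter decision periods can be represented by replacing $P$ with $(1-\delta)I+\delta P$, where $0<\delta<1$. For $\lambda=1$, this divides $N$ by $\delta$ and leaves $D$ unchanged, so (5) is unaffected. The right side of (3) is multiplied by $\delta$, so (3) fails for small $\delta$ unless $g$ is constant.

For the second example, let

$$Q=\begin{pmatrix}0.5&0.5&0\\0.1&0.4&0.4\\0.25&0&0.3\end{pmatrix},\qquad g=(z+10,z,100),\quad z\ge100.$$

Now $n_1=(2)$, $n_2=(0.4,2)$, $n_3=(1.2,1,2)$, and $D=(10,z-80,100)$. The matrix is not ladder-IFR, and hence not IFR, because $1.2/4.2>0.4/2.4$. Nevertheless, (5) holds exactly when $z\le340/3$.

At $z=120$, the function $\nu$ is increasing, so every positive constant $c$ has an optimal control limit by Lemma 3 in the appendix. Yet $c=(87,0,0)$ gives $V=(294,120,105)$, and transplanting is optimal only in state 2, where waiting is worth $119.4$. The ladder-IFR assumption therefore cannot be dropped from Corollary 4.

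## 5. Summary and Future Work

For a nonnegative, nonincreasing posttransplant reward, condition (5) holds exactly when every nonnegative, nonincreasing waiting reward admits an optimal control limit. Its approximate version (6) gives a sharp performance guarantee. For a fixed transition matrix, the control-limit question can be decided efficiently over any rational polyhedron of rewards. It is coNP-hard over intervals of transition probabilities.

We have not tested (5) on the clinical instances of Alagoz et al. (2004), and computing their factors $\rho$ is a natural next step. We also do not know whether Theorem 6 remains true when all the matrices are IFR, or whether an explicit exact condition exists when cadaveric offers are available.

## Appendix

We begin with three lemmas. The first is the ladder decomposition; compare Christensen and Sohr (2020, Lemma 2.5). For living states $h$ and $i$, define

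$$U(h,i)=E_h\big[\lambda^{\sigma_i}\mathbf 1\{\sigma_i<\infty,\;X_{\sigma_i}=i\}\big]\ge0.$$

**Lemma 1.** *For all real $c$ and $g$ and every limit $j$,*

$$E_h\sum_{t\ge\sigma_j}\lambda^tc(X_t)=\sum_{i=j}^{H}U(h,i)C(i), \tag{A1}$$

$$V_j(h)=\sum_{i<j}U(h,i)C(i)+\sum_{i=j}^{H}U(h,i)D(i). \tag{A2}$$

*In particular, $g=V_1=UD$.*

**Proof of Lemma 1.** We have $\sigma_{i+1}=\sigma_i$ unless $\sigma_i<\infty$ and $X_{\sigma_i}=i$. The strong Markov property at $\sigma_i$ therefore gives

$$E_h\sum_{\sigma_i\le t<\sigma_{i+1}}\lambda^tc(X_t)=U(h,i)C(i),$$

$$E_h\big[\lambda^{\sigma_i}g(X_{\sigma_i})-\lambda^{\sigma_{i+1}}g(X_{\sigma_{i+1}})\big]=U(h,i)D(i).$$

Note that $\sigma_1=0$ and that all rewards vanish from time $\sigma_{H+1}$ on. Summing the first identity over $i\ge j$ gives (A1). Summing the first over $i<j$ and the second over $i\ge j$ gives (A2). □

For $x=(c,g)$, let $J(x)$ be the set of optimal control limits, which may be empty. Let $R_j=\{x:j\in J(x)\}$.

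**Lemma 2.** *Let $1\le h\le H$.*

*(a) Each $R_j$ is defined by $H$ weak linear inequalities, and so is closed and convex.*

*(b) Each $J(x)$ consists of consecutive integers.*

*(c) If $J(x)$ contains a limit at most $h$, then $\Delta_x(h)\le0$.*

*(d) Suppose that $J$ is nonempty at every point of the segment from $y$ to $x$, that $J(y)$ contains a limit at most $h$, and that $J(x)$ contains a limit greater than $h$. Then some $z$ on the segment has $h,h+1\in J(z)$ and $\Delta_z(h)=0$.*

**Proof of Lemma 2.** (a) The vector $V_j$ is linear in $x$. It solves (1) if and only if $V_j(i)\ge g(i)$ for $i<j$ and $g(i)\ge c(i)+\lambda(QV_j)(i)$ for $i\ge j$.

(b) Let $j<l<j'$ with $j,j'\in J(x)$. Limit $l$ waits only where $j'$ waits, and transplants only where $j$ transplants. Its actions thus attain the maximum in (1).

(c) In this case $g(h)=V(h)\ge V_{h+1}(h)=g(h)+\Delta_x(h)$.

(d) The closed sets $\bigcup_{j\le h}R_j$ and $\bigcup_{j>h}R_j$ cover the segment, and both meet it. By connectedness they share a point $z$ of the segment. Part (b) gives $h,h+1\in J(z)$. At this point $\Delta_z(h)=V_{h+1}(h)-V_h(h)=0$. □

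The last assertion of the next lemma is a version of the sufficient conditions of Christensen and Irle (2019) and Christensen and Sohr (2020). The proof uses a running-maximum representation in the spirit of Bank and El Karoui (2004), arranged to give a bound when monotonicity fails.

**Lemma 3.** *Let $c>0$ on the living states, and let $g$ be arbitrary. Put $\theta(i)=D(i)/C(i)$ and $\psi(i)=\max\{1,\theta(1),\dots,\theta(i)\}$. Then*

$$V(h)\le V_{j^*}(h)+\sum_{i=j^*}^{H}U(h,i)\,[\psi(i)-\theta(i)]\,C(i). \tag{A3}$$

*If $\theta$ is nondecreasing, then $j^*$ is optimal.*

**Proof of Lemma 3.** Since $C(i)\ge c(i)>0$, the ratio $\theta$ is well defined, and $j^*=\min\{i:\theta(i)>1\}$.

Let $w_j(h)$ denote the quantity in (A1). By the Markov property, $\lambda(Qw_j)(h)$ is the same expectation with $\sigma_j$ replaced by $\inf\{t\ge1:X_t\ge j\}$. This time is at least $\sigma_j$, so $w_j\ge\lambda Qw_j$. Also, $w_1=c+\lambda Qw_1$.

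Put $\psi(0)=1$ and

$$u(h)=w_1(h)+\sum_{j=1}^{H}[\psi(j)-\psi(j-1)]\,w_j(h)=\sum_{i=1}^{H}U(h,i)\psi(i)C(i).$$

Because $\psi$ is nondecreasing, the first expression gives $u\ge c+\lambda Qu$. Because $\psi(i)C(i)\ge D(i)$, the second gives $u\ge UD=g$. Hence $u\ge V$.

We have $\psi(i)=1$ for $i<j^*$, so (A2) shows that $u(h)$ is the right side of (A3). If $\theta$ is nondecreasing, then $\psi(i)=\theta(i)$ for $i\ge j^*$, and the sum in (A3) vanishes. □

**Proof of Theorem 1.** Clearly (a) implies (b).

To show that (c) implies (a), let $c$ satisfy As2. Multiply (5) by $c(k)-c(k+1)\ge0$ and sum over $k$ to obtain

$$C(h+1)D(h)\le C(h)D(h+1).$$

If $c>0$, this says that $\theta$ is nondecreasing, and $j^*$ is optimal by Lemma 3. Otherwise, apply this conclusion to $c+\varepsilon$ with $\varepsilon>0$. The gain becomes $\Delta(h)+\varepsilon N(h,H)$, so $j^*$ is unchanged for small $\varepsilon$. Since $R_{j^*}$ is closed, $j^*$ is also optimal for $c$.

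Now assume (b), and suppose that (5) fails for some $h$ and $k$. Because $D\ge0$, we have $N(h+1,k)>0$. Any $t$ slightly greater than $D(h+1)/N(h+1,k)$ satisfies

$$tN(h+1,k)>D(h+1),\qquad tN(h,k)<D(h). \tag{A4}$$

Consider the rewards $c_s(i)=s\,\mathbf 1\{i\le k\}$ for $0\le s\le t$. Each has an optimal control limit. At $s=0$, (A2) and $D\ge0$ give $V_j\le V_1$ for every $j$, so limit 1 is optimal. At $s=t$, (A4) gives $\Delta(h+1)>0$, so every optimal limit exceeds $h+1$ by Lemma 2(c).

Lemma 2(d) now yields $s\in[0,t]$ with $sN(h,k)=D(h)$. This contradicts the second inequality in (A4). □

**Proof of Theorem 2.** First let $c>0$. Summing (6) with weights $c(k)-c(k+1)$ gives $\theta(l)\le\rho\,\theta(i)$ for $l<i$. This also holds for $l=i$, since $\theta\ge0$. For $i\ge j^*$, it follows that

$$\psi(i)=\max_{l\le i}\theta(l)\le\rho\,\theta(i).$$

By (A3) and (A2),

$$V(h)\le V_{j^*}(h)+(\rho-1)\sum_{i=j^*}^{H}U(h,i)D(i)\le\rho\,V_{j^*}(h).$$

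For general $c$, apply this bound to $c+\varepsilon$ and let $\varepsilon\downarrow0$. As before, $j^*$ is unchanged for small $\varepsilon$, and the values are continuous in the rewards.

For sharpness, take $H=2$, $\lambda=1$, and $0<p<1$. From either living state, the patient moves to state 1 with probability $p$ and otherwise dies. This matrix is IFR. Let $g=(\rho,1)$ and $c\equiv1-p$. Then $D=g$ and

$$N(1,1)=N(1,2)=N(2,2)=\frac1{1-p},\qquad N(2,1)=\frac p{1-p},$$

so (6) holds. All three control limits earn 1 from state 2. Waiting in state 2 and transplanting in state 1 earns $1-p+p\rho$, which tends to $\rho$ as $p\uparrow1$. □

**Proof of Theorem 3.** Write $m=c-f$ and $B=V-g$. Equation (1) becomes

$$B=\max\{0,\;m+\lambda QB\}, \tag{A5}$$

so the optimal actions depend on $(c,g)$ only through $m$.

(a) Let $P$ be ladder-IFR and let $m$ be nonincreasing. Choose $a>0$ with $m+a>0$. We may replace the rewards by $c=m+a$ and $g=a(I-\lambda Q)^{-1}\mathbf 1$, since then $f\equiv a$ and $m$ is unchanged. Now $D(h)=aN(h,H)$. By (4) and Definition 2, $C(h)/N(h,H)$ is positive and nonincreasing. Thus $\theta$ is nondecreasing, and Lemma 3 gives an optimal control limit.

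Conversely, suppose that every nonincreasing $m$ has an optimal control limit but $P$ is not ladder-IFR. Then there are $h$, $k$, and $a\in(0,1)$ with

$$\frac{N(h,k)}{N(h,H)}<a<\frac{N(h+1,k)}{N(h+1,H)}.$$

Take $g=0$ and $c_s(i)=\mathbf 1\{i\le k\}-s$ for $a\le s\le1$. These one-step benefits are nonincreasing, and $\Delta(i)=N(i,k)-sN(i,H)$. At $s=1$, limit 1 is optimal because $c_1\le0$. At $s=a$, we have $\Delta(h+1)>0$. Parts (c) and (d) of Lemma 2 give $s\in[a,1]$ with $N(h,k)=sN(h,H)$, contrary to the choice of $a$.

(b) Let $P$ be IFR and let $m$ be nonincreasing. We use the one-step benefit argument of Oh and Özer (2016). The matrix $Q$ preserves the class of nonnegative, nonincreasing functions. Value iteration for (A5), started at zero, therefore shows that $B$ is in this class. Hence $m+\lambda QB$ is nonincreasing, and a control limit is optimal. By part (a), $P$ is ladder-IFR.

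Finally, suppose that $P(i\mid h)=0$ for $i<h-1$. For $h\ge2$, the first $h-1$ columns of the equation $n_h(I-\lambda Q_h)=(0,\dots,0,1)$ give

$$n_h(i)=\lambda\,n_h(h)\,P(h-1\mid h)\,n_{h-1}(i),\qquad i<h.$$

Thus the probability vector $n_h/N(h,H)$ is a mixture of $n_{h-1}/N(h-1,H)$ and a unit mass at $h$. Its mass on $\{1,\dots,k\}$ is at most that of $n_{h-1}/N(h-1,H)$, as required. □

**Proof of Corollary 4.** The first statement implies the second. The necessity argument in Theorem 1, applied with $k=H$, uses only constant rewards. It shows that the second statement implies the third.

For $h<h'$, multiplying the inequalities

$$0\le\frac{N(h',k)}{N(h',H)}\le\frac{N(h,k)}{N(h,H)}\qquad\text{and}\qquad 0\le\nu(h)\le\rho\,\nu(h')$$

gives (6). With $\rho=1$ this yields (5), so the third statement implies the first. □

**Proof of Theorem 5.** (a) Sufficiency is immediate. For necessity, let $\ell(x)=\max J(x)$. Choose $y\in K$ to minimize this integer, and put $j_0=\ell(y)$. Fix $x\in K$ and write $\ell=\ell(x)$.

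If $\ell\le H$, then (A2) gives $V_{\ell+1}-V_\ell=U(\cdot,\ell)\Delta_x(\ell)$. Since $\ell$ is optimal and $\ell+1$ is not, $\Delta_x(\ell)<0$.

Next let $j_0\le h<\ell$. Lemma 2(d) gives $z=(1-s)y+sx$, with $0\le s\le1$, such that $h+1\in J(z)$ and $\Delta_z(h)=0$. Here $s>0$, because $h+1\notin J(y)$. Lemma 2(c) gives $\Delta_y(h)\le0$. By linearity,

$$s\,\Delta_x(h)=-(1-s)\,\Delta_y(h)\ge0.$$

Therefore $\min\{h\ge j_0:\Delta_x(h)<0\}=\ell$, which is optimal.

(b) A candidate $j_0$ fails exactly when, for some $j\ge j_0$, there is an $x\in K$ with the following three properties:

- $\Delta_x(h)\ge0$ for $j_0\le h<j$;
- $\Delta_x(j)<0$, if $j\le H$;
- $x$ violates one of the $H$ inequalities defining $R_j$.

For each choice of $j_0$, $j$, and the violated inequality, this is a linear system with at most two strict inequalities. Its feasibility is decided by maximizing a common slack in the strict inequalities, with the slack bounded by 1. There are $O(H^3)$ such linear programs. Their coefficients come from $K$ and from inverses of rational matrices, and can be computed in polynomial time.

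(c) Necessity is immediate. For sufficiency, we use induction on the dimension of a face $F$, together with the one-dimensional Borsuk–Ulam argument. Let $\dim F\ge2$, assume that $J$ is nonempty on all proper faces of $F$, and let $x$ lie in the relative interior of $F$.

Intersect $F$ with a two-dimensional plane through $x$ in its affine hull. The result is a polygon with $x$ in its interior and with its boundary in proper faces of $F$. Let $p(\alpha)$ be the boundary point in direction $\alpha$ from $x$. The map $p$ is continuous and has period $2\pi$. Define

$$A_+=\bigcup_{j\ge l}\{\alpha\in[0,\pi]:p(\alpha)\in R_j,\;p(\alpha+\pi)\in R_l\},$$

and define $A_-$ in the same way with $j\le l$.

These sets are closed and cover $[0,\pi]$. If $0$ belongs to one of them, then $\pi$ belongs to the other. Both are therefore nonempty, and they share a point $\alpha$. At that point, neither $J(p(\alpha))$ nor $J(p(\alpha+\pi))$ lies entirely above the other. By Lemma 2(b), they contain a common limit $j$. The point $x$ lies between $p(\alpha)$ and $p(\alpha+\pi)$, and $R_j$ is convex, so $x\in R_j$. □

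**Proof of Theorem 6.** The problem PARTITION is NP-complete (Garey and Johnson 1979). It asks whether positive integers $w_1,\dots,w_n$ with even total $2L$ have a subset with sum $L$.

Create states $a,b,u_1,\dots,u_n,v_1,\dots,v_n,s,s'$, in this order. In all but the last two, set $c=g=1$. In the last two, set $c=0$ and

$$g(s)=\frac{3L+1/4}{4L},\qquad g(s')=\frac{11L-1/4}{16L}.$$

As1 and As2 hold. The transitions are as follows, with all remaining probability assigned to death.

- State $a$ leads to death, and $b$ leads to $a$ with probability $1/2$.
- State $u_l$ leads to $a$ with probability $p_l$.
- State $v_l$ leads to $u_l$ with probability $q_l$ and to $b$ with probability $1-q_l$.
- State $s$ leads to each $u_l$ with probability $w_l/(4L)$.
- State $s'$ leads to each $v_l$ with probability $w_l/(8L)$.

The parameters $p_l$ and $q_l$ range independently over $[0,1]$. This family consists exactly of the stochastic matrices within suitable entrywise intervals, and death occurs within four periods.

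Waiting is optimal in all states before $s$, because $c=g$ there and $V\ge0$. Hence

$$V(u_l)=1+p_l,\qquad V(v_l)=2+q_lp_l+(1-q_l)/2.$$

It also follows that no control limit is optimal exactly when transplanting is strictly better in $s$ and waiting is strictly better in $s'$.

Put $Y=\sum_lw_lp_l$ and $Z=\sum_lw_l\min\{p_l,1-p_l\}$. Waiting in $s$ is worth $(2L+Y)/(4L)$. Since $\max\{p,1/2\}=(1+p-\min\{p,1-p\})/2$, the largest value of waiting in $s'$ over all $q$ is $(10L+Y-Z)/(16L)$. Thus some matrix has no optimal control limit if and only if some $p$ satisfies

$$Y<L+\tfrac14,\qquad Y-Z>L-\tfrac14. \tag{A6}$$

The indicator vector of a subset with sum $L$ satisfies (A6). Conversely, (A6) implies $Z<1/2$. Rounding each $p_l$ to a nearest integer then gives a subset whose sum lies in

$$[Y-Z,\;Y+Z]\subset(L-\tfrac14,\;L+\tfrac34),$$

and this sum must equal $L$. Every matrix therefore has an optimal control limit if and only if the PARTITION instance has no solution. □

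## References

Alagoz, O., L. M. Maillart, A. J. Schaefer, M. S. Roberts. 2004. The optimal timing of living-donor liver transplantation. *Management Sci.* **50** 1420–1430.

Alagoz, O., L. M. Maillart, A. J. Schaefer, M. S. Roberts. 2007. Choosing among living-donor and cadaveric livers. *Management Sci.* **53** 1702–1715.

Arkin, V. I., A. D. Slastnikov. 2013. Threshold strategies in optimal stopping problem for diffusion processes and free-boundary problem. arXiv:1306.1080.

Bank, P., N. El Karoui. 2004. A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* **32** 1030–1067.

Bartlett, A. C., C. V. Hollot, L. Huang. 1988. Root locations of an entire polytope of polynomials: It suffices to check the edges. *Math. Control Signals Systems* **1** 61–71.

Batun, S., A. J. Schaefer, A. Bhandari, M. S. Roberts. 2018. Optimal liver acceptance for risk-sensitive patients. *Service Sci.* **10** 320–333.

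Bertsekas, D. P., J. N. Tsitsiklis. 1991. An analysis of stochastic shortest path problems. *Math. Oper. Res.* **16** 580–595.

Christensen, S., A. Irle. 2019. A general method for finding the optimal threshold in discrete time. *Stochastics* **91** 728–753. Theorem numbering follows arXiv:1710.08250.

Christensen, S., T. Sohr. 2020. General optimal stopping with linear costs. arXiv:2001.09470.

Derman, C. 1963. On optimal replacement rules when changes of state are Markovian. R. Bellman, ed. *Mathematical Optimization Techniques*, 201–210.

Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability.* W. H. Freeman, San Francisco.

Gittins, J. C. 1979. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

Hsiau, S.-R., Y.-S. Lin, Y.-C. Yao. 2014. Logconcave reward functions and optimal stopping rules of threshold form. *Electron. J. Probab.* **19**.

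Kaufman, D. L., A. J. Schaefer, M. S. Roberts. 2017. Living-donor liver transplantation timing under ambiguous health state transition probabilities. Working paper.

Krishnamurthy, V. 2023. Interval dominance based structural results for Markov decision process. arXiv:2203.10618.

Niño-Mora, J. 2006. Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock M/G/1 queues. *Math. Oper. Res.* **31** 50–84.

Niño-Mora, J. 2026. Markovian restless bandits and index policies: A review. arXiv:2601.13045.

Oh, S., Ö. Özer. 2016. Characterizing the structure of optimal stopping policies. *Production Oper. Management* **25** 1820–1838.

*Optimization Letters.* 2015. Article on control limits when stopping is available only in a subset of states, doi:10.1007/s11590-014-0843-6. Cited from its abstract.

Puterman, M. L. 1994. *Markov Decision Processes.* John Wiley and Sons, New York.
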